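\documentclass[onecolumn,amsmath,amssymb,aps,prb,nofootinbib]{revtex4-2}
\usepackage{amsthm,hyperref}
\renewcommand{\thesection}{\arabic{section}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Shape alone lets a single fluidic memristor approximate any smooth dynamics\\ in the quasi-one-dimensional Poisson-Nernst-Planck model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fluidic channels are commonly modelled as Simple Volatile Memristors, which can only relax at constant voltage. Spiking is then obtained by wiring several of them into a circuit. Here we prove that one channel can already approximate any finite-dimensional smooth dynamics on a bounded region. We use the quasi-one-dimensional Poisson-Nernst-Planck equations without fluid flow, for two ionic species of equal diffusivity and a rigid, uniformly and weakly charged wall, at small Debye length. Given a vector field that points into a ball in $\mathbb R^d$, we construct a radius profile and a constant voltage for which the current carries $d$ weak tones whose amplitudes follow that field. For an open set of initial states this continues forever, with prescribed accuracy on each time window of prescribed length. Consequently, small-amplitude spike trains of any approximately prescribed shape, and chaotic currents, can be selected by geometry. Yet in the limiting electroneutral model no channel has negative differential resistance. Our channels are strings of beads behind a narrow neck, and the dynamics is encoded in the spacing of the beads.
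\end{abstract}
\maketitle

\section{Introduction}

Iontronics aims to process information with ions in water, as nervous systems do. Its basic component is a charged channel whose conductance remembers past voltages. Kamsma, van Roij and Spitoni \cite{KRS} describe such devices as \emph{Simple Volatile Memristors} (SVMs), with current $I=gV$ and, in units of the memory time,
\begin{equation}\label{eq:svm}
\dot g=h(V)-g .
\end{equation}
At constant voltage an SVM relaxes monotonically, so anything richer must come from the circuit around it. Spiking has been obtained from several channels, batteries and a capacitor \cite{Robin,KPRL,KRS}, bursting from an additional channel \cite{Kburst}, and recurrent networks from peripheral current-to-voltage converters \cite{KESN}. However, Eq.~(\ref{eq:svm}) is a closure, and Ref.~\cite{KRS} tests its predictions on cones and hourglasses. It is natural to ask how much of this simplicity belongs to ion transport itself, and how much to these particular shapes.

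Well-known fluidic oscillators use an ingredient beyond electrodiffusion, such as water flow \cite{Teorell}, precipitation \cite{Powell} or a moving meniscus \cite{Yan}. For the Poisson-Nernst-Planck (PNP) equations alone, Rubinstein and Segel \cite{RS} reported an oscillatory instability next to an ideal membrane, and multiple steady states have been computed \cite{Ding}. In the opposite direction, convergence to a non-equilibrium steady state was recently proved for a drift-diffusion memristor at small bias \cite{JN}. We know of no published proof that the classical one-dimensional PNP equations at constant voltage can be chaotic or can reproduce prescribed dynamics.

In this work we show that they can do both, with two ionic species and a uniform wall charge, whatever the dimension of the prescribed system. In Sec.~\ref{sec:model} we define the model and show that its electroneutral weak-charge limit has an increasing current-voltage curve for every shape. In Sec.~\ref{sec:main} we state the realisation theorem and deduce spike trains and chaos. The realisation is approximate, concerns a small modulation of the current, and requires weak wall charge and small Debye length. In Sec.~\ref{sec:chain} we prove the theorem for a finite-dimensional bead chain. The main observation is that the bead spacings are the coefficients of one polynomial, and that the resonant quadratic interactions of the chain are set by the values of this polynomial at distinct points. In Sec.~\ref{sec:channel} we transfer the result to the PNP equations, using estimates proved in the Appendix.

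Several ideas have earlier sources. The propagation of salt depletion along a charged tube is described in Refs.~\cite{MZS,MB}. The realisation of vector fields in parabolic equations was developed by Fiedler and Pol\'a\v cik \cite{FP} and Dancer and Pol\'a\v cik \cite{DP}. Choi and LeBlanc \cite{CL} realised amplitude equations of multiple Hopf bifurcations in delay equations. In these realisation results a nonlinearity is chosen to fit the target. Here the nonlinearity is fixed by the physics, and the only function at our disposal is the radius.

\section{Fluidic channel memristors}\label{sec:model}

We use the standard cross-sectionally averaged PNP equations \cite{Cervera,LW}.

\begin{definition}\label{def:channel}
A \emph{channel} is a smooth radius $R>0$ on a compact interval, together with constants $S,V,\kappa>0$. For wall charge $\delta>0$ and Debye length $\lambda>0$, its ion concentrations $\rho_\pm$ and potential $\Psi$ obey
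\begin{equation}\label{eq:pnp}
\kappa R^2\partial_t\rho_\pm=\partial_x\big[R^2(\partial_x\rho_\pm\pm\rho_\pm\partial_x\Psi)\big],\qquad
-\lambda^2\partial_x(R^2\partial_x\Psi)=R^2(\rho_+-\rho_-)-\delta R .
\end{equation}
At both ends $\rho_+-\rho_-=\delta/R$ and $4\rho_+\rho_-=S^2$, and $\Psi$ rises by $V/\delta$ from the left end to the right end. A \emph{state} is a nonnegative pair $\rho_\pm\in H^1$ with these boundary values. States carry the $H^1$ topology.
\end{definition}

The boundary conditions express Donnan equilibrium with two identical reservoirs of total concentration $S$, held at a constant voltage. The potential is in units of $k_{\rm B}T/e$, the radius and the axial coordinate have independent units, and $\kappa$ only fixes the unit of time.

Introduce the coordinate $y\in[0,Y]$ by $\dd y=\dd x/R^2$, and put
\[
X=1/R,\qquad m=\kappa X^{-4},\qquad s=\rho_++\rho_-,\qquad E=\delta\,\partial_y\Psi .
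\]
Poisson's equation becomes $\rho_+-\rho_-=\delta X-\lambda^2X^4E_y/\delta$. The sum of the transport equations, and their difference integrated once in $y$, give
\begin{align}
m s_t&=\partial_y\big[s_y+XE-(\lambda/\delta)^2X^4EE_y\big],\label{eq:s}\\
I(t)&=sE+\delta^2X_y+\lambda^2\big[\kappa E_t-(X^4E_y)_y\big].\label{eq:E}
\end{align}
Here $\int E\,\dd y=V$, and at the ends $E_y=0$ and $s=(S^2+\delta^2X^2)^{1/2}$. We call $I$ the current. It equals $\delta$ times the total electric current from right to left, including the displacement current.

\subsection{Connection to a volatile memristor}

Letting first $\lambda$ and then $\delta$ tend to zero formally yields the \emph{reduced model}
\begin{equation}\label{eq:red}
m s_t=J_y,\qquad J=s_y+\frac{IX}{s},\qquad I=gV,\qquad \frac1g=\int_0^Y\frac{\dd y}{s},\qquad s(0)=s(Y)=S .
\end{equation}
This is a memristor whose internal state is the salt profile $s>0$. Both (\ref{eq:pnp}) and (\ref{eq:red}) are semilinear parabolic problems with nonlinearities that are smooth from $H^1$ to $L^2$. By standard theory \cite[Ch.~3]{Henry}, they have unique local solutions, which depend continuously on the data and are smooth for $t>0$. Solutions continue while their $H^1$ norm stays bounded and, for (\ref{eq:red}), while $s$ stays away from zero. The maximum principle preserves $\rho_\pm\ge0$.

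The steady states of the reduced model are simple for every shape.

\begin{lemma}\label{lem:mono}
For any fixed $R$ and $S$, Eq.~(\ref{eq:red}) has at most one steady state for each $V>0$, and the steady current increases strictly with $V$.
\end{lemma}
\begin{proof}
In a steady state $p=s/\sqrt I$ solves $p_y=j-X/p$ with $j$ constant. It equals $S/\sqrt I$ at both ends, and $V=\sqrt I\int\dd y/p$. Take two steady states. If $j_1\ne j_2$, then $p_1-p_2$ has derivative $j_1-j_2$ at every zero, so it has at most one zero, and that zero is simple. If $j_1=j_2$, it vanishes everywhere or nowhere. Hence $I_1=I_2$ forces $p_1=p_2$, whereas $I_1<I_2$ forces $p_1>p_2$ throughout and thus $V_1<V_2$.
\end{proof}

Negative voltages are covered by reflecting the channel. The negative differential resistance used by the spiking circuit of Ref.~\cite{KRS} is therefore not available in the flowless model (\ref{eq:red}).

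\section{The dynamics of a single channel}\label{sec:main}

For $a\in\mathbb C^d$ we write $[a]=(|a_1|,\dots,|a_d|)$.

\begin{definition}\label{def:target}
A \emph{target} consists of a closed ball $B\subset(0,\infty)^d$, a $C^1$ vector field $W$ near $B$ that points strictly inward on $\partial B$, rationally independent frequencies $\omega_1,\dots,\omega_d>0$, and a complex polynomial $\Pi$ on $\mathbb C^d$ with $\Pi(0)=0$. For $\eps>0$, let $\Phi^\eps_t$ be the semiflow on $\{a:[a]\in B\}$ given in polar coordinates $a_n=r_ne^{i\theta_n}$ by
\[
\dot r=\eps W(r),\qquad \dot\theta=\omega .
\]
\end{definition}

Any smooth vector field, considered on a compact region, becomes such a $W$ after a translation and a modification outside that region.

\begin{theorem}\label{thm:main}
Fix a target, $T\ge2$ and $\eta>0$. There exist a channel, numbers $\eps,\iota\in(0,\eta)$ and $\delta_0>0$, and a $\mathbb C^d$-valued affine function $A$ of the salt concentrations at finitely many points, with the following property. Whenever $0<\delta\le\delta_0$ and $0<\lambda\le\delta^5$, there is a closed convex set $\mathcal U$ of states of (\ref{eq:pnp}) such that, with $\mathcal U_B=\mathcal U\cap\{[A]\in B\}$:
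\begin{enumerate}
\item[(i)] For each $a$ with $[a]\in B$ there is an interior point of $\mathcal U$, depending continuously on $a$, at which $A=a$.
\item[(ii)] Every solution starting in $\mathcal U_B$ is global and lies in $\mathcal U_B$ for all $t\ge1/\eps$.
\item[(iii)] Along every such solution, for $t_0=0$ and for all $t_0\ge1/\eps$,
\begin{equation}\label{eq:track}
\big|A(t_0+t)-\Phi^\eps_t(A(t_0))\big|<\eta\qquad(0\le t\le T/\eps).
\end{equation}
\item[(iv)] Its current satisfies, for all $t\ge1/\eps$,
\begin{equation}\label{eq:out}
\big|I(t)-1-\iota\,\mathrm{Re}\,\Pi(A(t))\big|<\eta\,\iota .
\end{equation}
\end{enumerate}
\end{theorem}

For $\Pi(a)=a_1+\dots+a_d$ the theorem says that
\[
I(t)\approx1+\iota\sum_{n=1}^d r_n(t)\cos\theta_n(t),
\]
where the amplitudes $r=[A]$ follow $W$ on the slow time $\eps t$. The prescribed system is thus displayed in the spectrogram of the current. The proof occupies Secs.~\ref{sec:chain} and \ref{sec:channel}. We first give two consequences, both for $\delta$ and $\lambda$ as in the theorem.

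\subsection{Spike trains of prescribed shape}

\begin{corollary}\label{cor:spike}
Let $f$ be continuous and $2\pi$-periodic with mean zero, and let $\eta>0$. There are a channel, a number $\iota>0$ and a nonempty open set of initial states for which, after a transient,
\[
|I(t)-1-\iota f(\theta(t))|<\eta\,\iota
\]
for all time. Here $\theta$ is a continuous phase with $|\theta(t+t')-\theta(t)-t'|<\eta$ for $0\le t'\le1/\eta$. The same channel has an exactly time-periodic solution with these properties.
\end{corollary}
\begin{proof}
Take $d=1$, $\omega_1=1$, $B=[1/2,3/2]$, $W(r)=k(1-r)$ and $T=2$. By Fej\'er's theorem choose $\Pi$ with $|\mathrm{Re}\,\Pi(e^{i\theta})-f(\theta)|<\eta/2$. Apply Theorem~\ref{thm:main} with tolerance $\eta'$. By (\ref{eq:track}), $|A|$ is within $e^{-k}+\eta'$ of $1$ for $t\ge2/\eps$. For large $k$ and small $\eta'$ both estimates follow with $\theta=\arg A$.

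Let $2\pi n$ be a multiple of $2\pi$ nearest to $3/(2\eps)$. Advance each state in the closed convex set $\mathcal U\cap\{|A-1|\le1/2\}$ by the time $2\pi n-\arg A\in[1/\eps,2/\eps]$. By (ii) and (iii) this maps the set continuously into itself. The image is relatively compact by parabolic smoothing (Lemma~\ref{lem:pnp}(c) below). Schauder's theorem gives a fixed point, which is a periodic solution.
\end{proof}

\subsection{Chaos}

\begin{corollary}\label{cor:chaos}
There are a channel whose current carries three tones, a solid torus in $(0,\infty)^3$, and disjoint compact subsets $D_0,D_1$ of this torus with the following property. For every sequence $(n_k)\in\{0,1\}^{\mathbb N}$ there is a solution whose amplitude vector $[A]$ winds around the torus forever, and on its $k$th turn visits $D_{n_k}$ and avoids $D_{1-n_k}$.
\end{corollary}
\begin{proof}
We use Smale's horseshoe \cite{Smale}. This is a diffeomorphism $F$ of a large disc, isotopic to the identity with compact support, that maps two disjoint strips $K_n\times[0,1]\subset[0,1]^2$ into $\mathbb R\times(0,1)$. It sends the two vertical sides of each strip to opposite sides of $[0,1]\times\mathbb R$. Suspend $F$ in a solid torus inside a ball $B$, with coordinates $(p,\vartheta)$, $\vartheta\in\mathbb R/\mathbb Z$. Let the angular speed be $1/2$, and let $p$ be constant along the flow for $|\vartheta|\le1/4$. Extend this to a target field $W$, and apply Theorem~\ref{thm:main} with $\Pi=a_1+a_2+a_3$, $T=3$ and small $\eta$.

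Put $D=[0,1]^2\times[-1/8,1/8]$ and $D_n=D\cap\{p_1\in K_n\}$. Let $\mathcal R$ advance a state of $\mathcal U_B$ with $[A]=(p,\vartheta)\in D$ by the time $2(1-\vartheta)/\eps$. This map is continuous, and the new amplitude vector is $(F(p),0)+O(\eta)$. Call a path in $\mathcal U_B$ \emph{crossing} if $[A]$ stays in $D$ and joins the faces $p_1=0$ and $p_1=1$. Such a path exists by (i). For either $n$, every crossing path has a subpath lying over $D_n$ whose image under $\mathcal R$ is crossing. Repeating this along $(n_k)$ gives nested compact parameter intervals, and a common point gives the solution. By (\ref{eq:track}) it makes one turn per step, and $p$ changes by $O(\eta)$ during each passage through $|\vartheta|\le1/8$. It therefore avoids the other set.
\end{proof}

\section{The bead chain}\label{sec:chain}

Our channel consists of a short narrow neck, followed by wide beads $0,\dots,N$ of equal volume, each followed by a long tube. Let $s_j$ be the concentration in bead $j$. The following picture motivates the next definition and is justified in Lemma~\ref{lem:bead}.

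In a tube with $X=1$, Eq.~(\ref{eq:red}) transports concentration changes to the right. Tube $j$ therefore takes the concentration $s_j$, carries $J=I/s_j$, and has resistance proportional to $\Lambda_j/s_j$, where $\Lambda_j$ is its relative length. Tube $0$ has negligible relative length. Across a short neck with $\int X\dd y=\gamma$, the relation $ss_y+IX=Js$ integrates to $s_0^2=S^2-2\gamma I$. We take $S^2=1+2\gamma$.

\begin{definition}\label{def:chain}
Let $P(\zeta)=1+\sum_{j=1}^NP_j\zeta^j$ with all $P_j>0$, and put $\gamma=P(1)-1$ and $\Lambda_j=P_j/\gamma$. The \emph{bead chain} of $P$ is the system
\begin{equation}\label{eq:chain}
\dot s_j=\frac{I}{s_j}-\frac{I}{s_{j-1}}\quad(1\le j\le N),\qquad
\frac1I=\sum_{j=1}^N\frac{\Lambda_j}{s_j},\qquad s_0=\sqrt{1+2\gamma(1-I)} .
\end{equation}
\end{definition}

We expand around the steady state $s_j=I=1$. With $v_j=1/s_j-1$ and $w=\sum_{j=1}^NP_jv_j$,
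\[
\dot v_j=I(1+v_j)^2(v_{j-1}-v_j),\qquad \frac1I=1+\frac w\gamma,\qquad v_0=-w+\Big(\frac32+\frac1\gamma\Big)w^2+O(w^3).
\]
Hence $\dot v=\mathsf Lv+\mathsf N(v,v)+O(|v|^3)$ in $\mathbb R^N$, where $(\mathsf Lv)_1=-w-v_1$ and $(\mathsf Lv)_j=v_{j-1}-v_j$ for $j\ge2$. With $\mathsf e$ the first unit vector, the symmetric bilinear map $\mathsf N$ is given by
\begin{equation}\label{eq:N}
\mathsf N(v,v)_j=\Big(2v_j-\frac w\gamma\Big)(\mathsf Lv)_j+\Big(\frac32+\frac1\gamma\Big)w^2\,\mathsf e_j .
\end{equation}
Since $\mathsf L+1$ is a companion matrix, the eigenvalues of $\mathsf L$ are the numbers $1/\zeta-1$ with $P(\zeta)=0$, counted with multiplicity. For $\phi(\zeta)=(\zeta,\zeta^2,\dots,\zeta^N)$ and any $\zeta\neq0$,
\begin{equation}\label{eq:eig}
\mathsf L\phi(\zeta)=(1/\zeta-1)\phi(\zeta)-P(\zeta)\,\mathsf e .
\end{equation}

\begin{remark}
A rise in current depletes bead $0$, and the depletion later reaches the tubes and lowers the current. This is delayed negative feedback with gain $\gamma$, as in Goodwin's oscillator \cite{Goodwin}. For $P$ close to $1+\gamma\zeta^3$ it destabilises the chain once $\gamma>8$, that is, once the neck lowers the concentration by more than a factor $\sqrt{17}$.
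\end{remark}

\subsection{Choosing the spacings}

Let $\Omega\subset(0,\infty)$ be finite and $\pm\Omega=\Omega\cup(-\Omega)$. An unordered pair $\nu_1,\nu_2\in\pm\Omega$, possibly equal, is \emph{resonant} if $\nu_1+\nu_2\in\Omega$. Put $\zeta_\nu=1/(1+i\nu)$ and $\phi_\nu=\phi(\zeta_\nu)$. When $i\nu$ is a simple eigenvalue of $\mathsf L$, let $l_\nu$ be the left eigenvector with $l_\nu\phi_\nu=1$.

\begin{lemma}\label{lem:poly}
Prescribe a complex number $c^*_{\nu_1\nu_2}$ for each resonant pair. There is a bead chain with $\gamma>4$ for which the numbers $i\nu$, $\nu\in\pm\Omega$, are simple eigenvalues of $\mathsf L$, all other eigenvalues have negative real part, and the coefficients
\[
c_{\nu_1\nu_2}=l_{\nu_1+\nu_2}\,\mathsf N(\phi_{\nu_1},\phi_{\nu_2})
\]
are as close to the $c^*_{\nu_1\nu_2}$ as desired.
\end{lemma}
\begin{proof}
Suppose first that the $\zeta_\nu$ are simple zeros of $P$. Applying $l_\nu$ to (\ref{eq:eig}), and then letting $\zeta\to\zeta_\nu$, gives
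\[
l_\nu\phi(\zeta)=\frac{P(\zeta)}{1/\zeta-1/\zeta_\nu}\,l_\nu\mathsf e,\qquad l_\nu\mathsf e=-\frac1{\zeta_\nu^2P'(\zeta_\nu)} .
\]
Let $\nu=\nu_1+\nu_2\in\Omega$ and $\xi=\zeta_{\nu_1}\zeta_{\nu_2}$. Since $w=-1$ on $\phi_{\nu_1}$ and $\phi_{\nu_2}$, Eq.~(\ref{eq:N}) yields
\[
\mathsf N(\phi_{\nu_1},\phi_{\nu_2})=i\nu\,\phi(\xi)+\Big(\frac32+\frac1\gamma\Big)\mathsf e+\frac{i}{2\gamma}\big(\nu_1\phi_{\nu_1}+\nu_2\phi_{\nu_2}\big).
\]
The last term is annihilated by $l_\nu$, because $\nu_1,\nu_2\ne\nu$. Using $1/\xi=1+i\nu-\nu_1\nu_2$ we obtain
\begin{equation}\label{eq:c}
c_{\nu_1\nu_2}=\frac1{\zeta_\nu^2P'(\zeta_\nu)}\left[\frac{i\nu}{\nu_1\nu_2}P(\xi)-\frac32-\frac1\gamma\right].
\end{equation}
The point $\xi$ determines $\nu_1+\nu_2$ and $\nu_1\nu_2\ne0$, and hence the pair. So the points $\xi$ and the points $\zeta_\nu$, $\nu\in\Omega$, are all distinct, and they lie in the open lower half-plane. We call them nodes.

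It remains to interpolate at the nodes with positive coefficients and without unwanted zeros. We use P\'olya's theorem \cite[Sec.~2.24]{HLP}: if a real polynomial is positive on $[0,\infty)$, then for large $n$ its product with $(1+\zeta)^n$ has positive coefficients in every degree up to the leading one. Fix $n$ so that
\[
Q(\zeta)=(1+\zeta)^n\prod_{\nu\in\pm\Omega}\big(1-(1+i\nu)\zeta\big)
\]
has positive coefficients, and note that $Q(\xi)\ne0$. We seek a polynomial $G$ with $G(0)=0$, $G(\zeta_\nu)=0$ and
\[
Q(\xi)e^{G(\xi)}=\frac{\nu_1\nu_2}{i\nu}\Big[\frac32+c^*_{\nu_1\nu_2}\zeta_\nu^2Q'(\zeta_\nu)\Big].
\]
After an arbitrarily small change of $c^*$ the right-hand sides are nonzero. Lagrange interpolation at $0$, the nodes and their conjugates then gives a real solution $G_0$. Add to it a large multiple of
\[
\zeta(1+\zeta)^{n'}\prod_{\text{nodes }z}(\zeta-z)(\zeta-\bar z),
\]
with $n'$ from P\'olya's theorem. The resulting solution $G$ has positive coefficients in degrees $1,\dots,\deg G$, and $G(1)$ is as large as we please.

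Finally take $P=Q\,(1+G/k)^k$ with an integer $k>G(1)$. Its coefficients are positive, $P(0)=1$ and $\gamma\ge G(1)$. Apart from the simple zeros $\zeta_\nu$, its zeros equal $-1$ or lie outside the closed unit disc, so they give eigenvalues with negative real part. Moreover $P'(\zeta_\nu)=Q'(\zeta_\nu)$, and $P(\xi)\to Q(\xi)e^{G(\xi)}$ as $k\to\infty$. Taking first $G(1)$ and then $k$ large in (\ref{eq:c}) proves the lemma.
\end{proof}

\subsection{Realising a target}

\begin{lemma}\label{lem:chain}
Fix a target, $T\ge2$ and $\eta>0$. There are a bead chain with $\gamma>4$, numbers $\eps,\iota\in(0,\eta)$, an affine map $A:\mathbb R^N\to\mathbb C^d$ and a compact convex set $\mathcal C\subset\mathbb R^N$ with the following properties. The map $A$ has an affine right inverse that sends $\{a:[a]\in B\}$ into the interior of $\mathcal C$. Every solution starting in $\mathcal C_B=\mathcal C\cap\{[A]\in B\}$ exists on $[0,T/\eps]$, has $s_0,\dots,s_N\in(3/4,5/4)$, and satisfies (\ref{eq:track}) with $t_0=0$. For $1/\eps\le t\le T/\eps$ it lies in the interior of $\mathcal C_B$ and satisfies (\ref{eq:out}).
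\end{lemma}
\begin{proof}
We make a sequence of approximations on the slow interval $0\le\tau\le T$, each as accurate as needed once the earlier choices are fixed. Primes denote $\tau$-derivatives. The flow of $W$ maps $B$ into a compact subset of its interior for $1\le\tau\le T$, and this survives small errors.

\emph{Step 1: a polynomial system.} By the Weierstrass theorem, approximate $W_n(r)/r_n$ uniformly near $B$ by a real polynomial $\sum_{|\alpha|<q}p_{n\alpha}r^{2\alpha}$, with multi-indices $\alpha$ and $q\ge\deg\Pi$. Solutions of
\begin{equation}\label{eq:amp}
a_n'=a_n\sum_{|\alpha|<q}p_{n\alpha}|a^\alpha|^2
\end{equation}
have constant arguments, and by Gronwall's inequality their moduli approximate the flow of $W$. Also approximate $\Pi$ by $\sum_{1\le|\alpha|\le q}\beta_\alpha a^\alpha$ with every $\beta_\alpha\ne0$. Let $M=1+\max r^\alpha$, the maximum being over $r\in B$ and $|\alpha|\le q$.

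\emph{Step 2: a resonant quadratic system.} Introduce variables $b_\alpha$ for $1\le|\alpha|\le q$. Put $b_0=1$ and identify $b_{1_n}=a_n$, where $1_n$ is the $n$th unit multi-index. For $|\alpha|\ge2$ choose $n(\alpha)$ with $\alpha_{n(\alpha)}\ge1$. Consider
\begin{equation}\label{eq:slave}
a_n'=\sum_{|\alpha|<q}p_{n\alpha}\,b_{\alpha+1_n}\bar b_\alpha,\qquad
b_\alpha'=K\big(a_{n(\alpha)}b_{\alpha-1_{n(\alpha)}}-b_\alpha\big)\quad(|\alpha|\ge2),
\end{equation}
with initial data $[a]\in B$ and $|b_\alpha|\le M$. While $a$ stays bounded, induction on $|\alpha|$ bounds all $b_\alpha$, and hence $a'$, independently of $K$. The errors $d_\alpha=b_\alpha-a^\alpha$ obey
\[
d_\alpha'=K\big(a_{n(\alpha)}d_{\alpha-1_{n(\alpha)}}-d_\alpha\big)+O(1),
\]
so a second induction gives $d_\alpha=O(e^{-K\tau/2}+1/K)$. For large $K$, therefore, $a$ approximates the solution of (\ref{eq:amp}) on $[0,T]$, and $b_\alpha$ approximates $a^\alpha$ on $[1,T]$. In particular $|b_\alpha|<M$ on $[1,T]$. Fix such a $K$.

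The numbers $\alpha\cdot\omega$, $1\le|\alpha|\le q$, are positive and distinct. Let $\Omega$ be their set, and put $z_{\alpha\cdot\omega}=\beta_\alpha b_\alpha$ and $z_{-\nu}=\bar z_\nu$. Then (\ref{eq:slave}) has the form
\begin{equation}\label{eq:res}
z_\nu'=\mu_\nu z_\nu+\sum_{\nu_1+\nu_2=\nu}c^*_{\nu_1\nu_2}z_{\nu_1}z_{\nu_2}\qquad(\nu\in\Omega),
\end{equation}
with $c^*$ symmetric and the sum over ordered pairs in $\pm\Omega$.

\emph{Step 3: the chain.} Choose $P$ by Lemma~\ref{lem:poly}, so that replacing $c^*$ by $c$ changes the above solutions of (\ref{eq:res}) as little as needed. Obtain $P^\eps$ from $P$ by replacing each factor $1-(1+i\nu)\zeta$ with $1-(1+i\nu+\eps\mu_\nu)\zeta$, where $\mu_{-\nu}=\bar\mu_\nu$. For small $\eps$ its coefficients are positive and $P^\eps(1)>5$. We use the chain of $P^\eps$. Its linear part is $\mathsf L+\eps\mathsf L_1+O(\eps^2)$, and first-order perturbation of a simple eigenvalue gives $l_\nu\mathsf L_1\phi_\nu=\mu_\nu$. Write
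\begin{equation}\label{eq:dec}
\hat v=v/\eps=\sum_{\nu\in\pm\Omega}Z_\nu\phi_\nu+v^{\rm s},\qquad Z_\nu=z_\nu e^{i\nu t},
\end{equation}
with $v^{\rm s}$ in the stable subspace of $\mathsf L$. While $\hat v$ is bounded, $|v^{\rm s}(t)|\le Ce^{-ct}|v^{\rm s}(0)|+O(\eps)$ and
\[
\dot z_\nu=\eps e^{-i\nu t}\,l_\nu\big(\mathsf L_1\hat v+\mathsf N(\hat v,\hat v)\big)+O(\eps^2).
\]
Integrate this over a time at most $T/\eps$. Terms containing $v^{\rm s}$ contribute $O(\eps)$. So do terms oscillating at a nonzero frequency, by an integration by parts, since $\dot z=O(\eps)$. The remaining terms are those of (\ref{eq:res}), with coefficients $c$ and $\tau=\eps t$. By Gronwall's inequality $z$ stays within $O(\eps)$ of the solution of that system, which also keeps $\hat v$ bounded. In particular all $s_j=1+O(\eps)$. For $1/\eps\le t\le T/\eps$ we have $v^{\rm s}=O(\eps)$ and
\[
I=1+\frac{2\eps}{\gamma}\,\mathrm{Re}\sum_{\nu\in\Omega}Z_\nu+O(\eps^2).
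\]

The vector $\big((1-s_j)/\eps\big)_{j=1}^N$ differs from $\hat v$ by $O(\eps)$. We may therefore use it in (\ref{eq:dec}) instead, which makes $Z$ and $v^{\rm s}$ affine in $s$. Put
\[
A_n=Z_{\omega_n}/\beta_{1_n},\qquad \iota=2\eps/\gamma,\qquad
\mathcal C=\big\{|Z_{\alpha\cdot\omega}|\le M|\beta_\alpha|\ \text{for all }\alpha,\ \ |v^{\rm s}|\le1\big\}.
\]
The right inverse of $A$ sets all other coordinates to zero. By Step 2, $Z_{\alpha\cdot\omega}$ approximates $\beta_\alpha A^\alpha$ for $t\ge1/\eps$, so $\sum_{\nu\in\Omega}Z_\nu$ approximates $\Pi(A)$. All assertions follow for small $\eps$.
\end{proof}

\section{From the chain to a fluidic channel}\label{sec:channel}

Given a chain with $\gamma>4$, a \emph{beaded channel} has three further parameters: a small neck length $\ell$, a large length $L$, and a small bead width $\Delta$. We set
\[
S=\sqrt{1+2\gamma}>3,\qquad V=L,\qquad \kappa=L^{-2}.
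\]
In the coordinate $y$ the channel consists of the following pieces.
\begin{itemize}
\item The neck is $[0,y_0]$, with $y_0=\ell$ and $X=X_0=\gamma/\ell>1$.
\item Bead $j$, for $0\le j\le N$, is $[y_j,y_j+\Delta]$. On it $0<X\le X_0$ joins the neighbouring values smoothly and dips so low that $m$ has integral $1$ over the bead.
\item Tube $j$ is $[y_j+\Delta,y_{j+1}]$, with $X=1$ and $y_{N+1}=Y$. Its length is $L_0=\sqrt L$ for $j=0$ and $L_j=\Lambda_jL$ otherwise.
\end{itemize}
The radius is recovered from $R=1/X$ and $\dd x=R^2\dd y$. We write $\pi s=(s(y_1),\dots,s(y_N))$, and $\|\cdot\|$ for the norm of $L^2(0,Y)$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:bead}
Fix a chain with $\gamma>4$ and times $0<t_1<t_2$. Let $\mathcal K$ be a compact set of initial data whose chain solutions exist and have $s_0,\dots,s_N\in(3/4,5/4)$ on $[0,t_2]$. For each $\eta'>0$ there are a beaded channel and a number $\Gamma$ such that the convex set
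\[
\mathcal V=\big\{s\in H^1:\ s(0)=s(Y)=S,\ \ \tfrac12\le s\le2S,\ \ |s(y_0)-1|\le\tfrac13,\ \ \|s_y\|\le\Gamma\big\}
\]
has the following properties.
\begin{enumerate}
\item[(a)] It contains the piecewise linear function with values $S,1,s_1,\dots,s_N,S$ at $0,y_0,y_1,\dots,y_N,Y$, for each $(s_j)\in\mathcal K$.
\item[(b)] A solution of (\ref{eq:red}) starting in $\mathcal V$ with $\pi s\in\mathcal K$ exists on $[0,t_2]$, with values in $[2/5,2S]$. The vector $\pi s$ stays within $\eta'$ of the chain solution with the same initial value. On $[t_1,t_2]$ the two currents differ by at most $\eta'$, and $3/5\le s\le3S/2$ and $|s(y_0)-1|\le1/4$.
\item[(c)] Every solution of (\ref{eq:red}) with values in $[1/4,4S]$ on $[0,t_2]$ has $\|s_y\|\le\Gamma$ on $[t_1,t_2]$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:pnp}
Fix a channel and $t_2>0$. There are positive constants $c_0$, $C$, $\eta_1$ and $M_E>V^2/Y$ with the following properties, where $\mathcal E=\|E\|^2+c_0\lambda^2\|X^2E_y\|^2$. Let $\bar s$ solve (\ref{eq:red}) on $[0,t_2]$, with values in $[1/3,3S]$ and current $\bar I$. For a second solution write $\sigma_0=\|(s-\bar s)|_{t=0}\|_\infty$.
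\begin{enumerate}
\item[(a)] A solution of (\ref{eq:red}) with $\sigma_0\le\eta_1$ exists on $[0,t_2]$, and $\|s-\bar s\|_\infty+|I-\bar I|\le C\sigma_0$.
\item[(b)] Let $\delta\le\eta_1$ and $\lambda\le\delta^5$. A solution of (\ref{eq:pnp}) with $\sigma_0\le\eta_1$ and initially $\mathcal E\le M_E$ exists on $[0,t_2]$, keeps $\mathcal E\le M_E$, and satisfies $\|s-\bar s\|_\infty\le C(\sigma_0+\sqrt\delta)$. The same bound holds for $|I-\bar I|$ when $t\ge2\lambda$.
\item[(c)] For fixed $\delta$, $\lambda$ and $t_1>0$, the states reached in (b) at times in $[t_1,t_2]$ form a relatively compact set.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the chain of Lemma~\ref{lem:chain}, with $t_1=1/\eps$ and $t_2=T/\eps$. Its conclusions are strict, and $\mathcal C_B$ is compact. Hence there is $\eta'>0$ such that (\ref{eq:track}), (\ref{eq:out}) and the return to $\mathcal C_B$ survive errors of size $2\eta'$ in the trajectory and the current. Let $\mathcal K$ be a small compact neighbourhood of $\mathcal C_B$, and take the channel and the set $\mathcal V$ of Lemma~\ref{lem:bead}. Read $A$ from $\pi s$. For a small $\eta_0>0$, let $\mathcal U$ be the set of states with
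\[
\operatorname{dist}_\infty(s,\mathcal V)\le\eta_0,\qquad \pi s\in\mathcal C,\qquad \mathcal E\le M_E .
\]
This set is closed and convex, because $s$ and $E$ are continuous affine functions of the state. We choose first $\eta_0$ and then $\delta_0$ small.

For (i), take the bead values given by the right inverse of $A$. Interpolate as in Lemma~\ref{lem:bead}(a), but with the boundary values of (\ref{eq:s}), and put $\rho_+-\rho_-=\delta X$. Then $\operatorname{dist}_\infty(s,\mathcal V)=O(\delta^2)$, $E=V/Y$ and $\rho_\pm>0$, so this state is interior to $\mathcal U$.

Now start a solution of (\ref{eq:pnp}) in $\mathcal U_B$. We compare it with two solutions of (\ref{eq:red}). The first, $s^{(1)}$, starts at a point of $\mathcal V$ within $2\eta_0$ of the initial salt profile, so Lemma~\ref{lem:bead}(b) applies to it. The second, $s^{(2)}$, starts at the initial salt profile itself, minus the affine function of size $O(\delta^2)$ that restores the boundary values $S$.

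By Lemma~\ref{lem:pnp}(a), $\|s^{(2)}-s^{(1)}\|_\infty=O(\eta_0+\delta^2)$. Thus $s^{(2)}$ has values in $[1/3,3S]$, and on $[t_1,t_2]$ it satisfies the pointwise conditions that define $\mathcal V$. By Lemma~\ref{lem:bead}(c) it also satisfies the gradient condition, so it lies in $\mathcal V$ on $[t_1,t_2]$. By Lemma~\ref{lem:pnp}(b), $\mathcal E\le M_E$ and $\|s-s^{(2)}\|_\infty=O(\sqrt\delta)\le\eta_0$.

Combining the comparisons, $\pi s$ stays within $\eta'+O(\eta_0+\sqrt\delta)\le2\eta'$ of the chain solution with the same initial value. The same holds for the currents on $[t_1,t_2]$. This gives (\ref{eq:track}) for $t_0=0$. It also shows that on $[t_1,t_2]$ the state lies in $\mathcal U_B$ and (\ref{eq:out}) holds. Since $t_2\ge2t_1$, restarting the argument from these states proves (ii), (iii) and (iv) for all times.
\end{proof}

\section{Conclusion}

Within the quasi-one-dimensional PNP model, the simple relaxation of an SVM is a property of particular shapes. Any autonomous first-order law for the conductance gives a monotone current at constant voltage. A beaded channel, in contrast, can spike with a chosen waveform, behave chaotically, or follow a chosen vector field of any dimension, without an external circuit. By Lemma~\ref{lem:mono}, none of this shows up as multistability of steady states or as negative differential resistance in the reduced model.

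Theorem~\ref{thm:main} is an existence result. The modulation of the current is small, and we have not estimated the voltage, the number of beads or the ratios of radii, all of which may be very large. The target is followed to a given accuracy on each time window, which is weaker than a conjugacy, and nothing is claimed for initial states outside $\mathcal U_B$. The model also omits the radial structure and the electro-osmotic flow present in the finite-element calculations of Ref.~\cite{KRS}. Including these effects is a natural next step, for which the short chain with $P\approx1+\gamma\zeta^3$ provides a first test case.

\appendix
\section{Estimates for the transport equations}

\subsection*{An a priori bound}

Let $s$ solve (\ref{eq:red}) with values in $[1/4,4S]$ on $[0,t^*]$, where $t^*\le t_2$. We claim that
\begin{equation}\label{eq:apriori}
\|s_y(t)\|\le\|s_y(0)\|+C_1,\qquad \|s_y(t)\|^2+\int_t^{t^*}\|s_t\|^2\,\dd t'\le \frac{C_1}{t}.
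\end{equation}
Here $C_1$ depends only on $S$, $V$, $t_2$, two-sided bounds on $Y$, upper bounds on $X$ and $\int m$, and a lower bound on $m$.

Indeed, $I$ is bounded. Testing the equation with $s-S$ gives
\[
\frac{\dd}{\dd t}\int m(s-S)^2+\|s_y\|^2\le C,
\]
so $\int_0^{t^*}\|J\|^2\dd t\le C$. Since $s_t=0$ at the ends and $J_y=ms_t$,
\[
\frac12\frac{\dd}{\dd t}\|J\|^2=-\int ms_t^2+\int JX\Big(\frac{\dot I}{s}-\frac{Is_t}{s^2}\Big).
\]
As $|\dot I|\le C\|s_t\|$, this yields $\frac{\dd}{\dd t}\|J\|^2+c\|s_t\|^2\le C\|J\|^2$. Integrating from time $0$ gives the first bound in (\ref{eq:apriori}). Integrating from a time in $(0,t)$ at which $\|J\|^2\le C/t$ gives the second.

\subsection*{Proof of Lemma~\ref{lem:bead}}

\emph{Choice of $\ell$.} For $0<s_0<S$ and $I>0$ there is a unique $\mathcal J=\mathcal J(s_0,I)<IX_0/S$ with
\[
\int_{s_0}^S\frac{\dd u}{IX_0/u-\mathcal J}=\ell ,
\]
since the integral increases from $0$ to $\infty$ with $\mathcal J$. The function $\mathcal J$ is smooth. It is the flux of a decreasing steady profile $s^*$ in the neck, which runs from $S$ to $s_0$ and solves $s^*_y+IX_0/s^*=\mathcal J$. Multiplying by $s^*$ and integrating gives
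\begin{equation}\label{eq:neck}
\mathcal J\int_0^\ell s^*\dd y=\tfrac12\big(s_0^2-S^2+2\gamma I\big).
\end{equation}
Define the \emph{extended chain} by replacing the last equation of (\ref{eq:chain}) with
\[
\dot s_0=I/s_0-\mathcal J(s_0,I).
\]
Take initial data in $[2/3,4/3]\times\mathcal K$. While $(s_1,\dots,s_N)$ stays near the chain solution, $\hat s=(S^2-2\gamma I)^{1/2}$ lies in $[3/4,5/4]$. By (\ref{eq:neck}), $\mathcal J$ is then $s_0-\hat s$ times a factor of at least $c/\ell$. For small $\ell$ the interval $[2/3,4/3]$ is therefore invariant for $s_0$. The derivative of $\hat s$ is bounded independently of $\ell$, so $|s_0-\hat s|\le C(e^{-ct/\ell}+\ell)$.

By Gronwall's inequality, $s_1,\dots,s_N$ and $I$ converge to their chain values uniformly on $[0,t_2]$ as $\ell\to0$, and $s_0$ does so on $[t_1,t_2]$. Fix $\ell$ so that these errors are below $\eta'/2$, all variables stay in $[2/3,4/3]$, and $|s_0-1|<1/4$ on $[t_1,t_2]$.

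\emph{Choice of $\Gamma$ and $\Delta$.} For given $L$ we have $X\le X_0$ and $m\ge\kappa X_0^{-4}$, and $\int m$ is bounded independently of $\Delta\le1$. So $C_1$ in (\ref{eq:apriori}) does not depend on $\Delta$. Choose $\Gamma=\Gamma(L)$ so large that (a) and (c) hold for all $\Delta\le1$. Then choose $\Delta\le1$ with $\sqrt\Delta\,(\Gamma+C_1)\le1/L$. A solution starting in $\mathcal V$ then varies by at most $1/L$ across each bead, as long as its values stay in $[1/4,4S]$.

It remains to prove (b) for large $L$. From here on constants are independent of $L$, and $\theta=L^{-1/2}$. Put $u_j(t)=s(y_j,t)$. Let $[0,t^*]$ be the largest initial subinterval of $[0,t_2]$ on which $u_0,\dots,u_N\in[1/2,3/2]$ and $1/4\le s\le4S$. By (\ref{eq:apriori}) the solution cannot cease to exist while these bounds hold. In the neck and in each tube $X$ is constant, so
\begin{equation}\label{eq:tube}
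ms_t=s_{yy}-bs_y,\qquad b=IX/s^2,\qquad m\le\kappa .
\end{equation}
The maximum principle gives $1/2-1/L\le s\le2S$ on $[0,t^*]$. Since $Y/L\to1$, the current is bounded above and below, and $b\ge b_0>0$.

\emph{Salt balance.} Let $\mathcal P_{-1}$ be the neck and $\mathcal P_j$ the first unit interval of tube $j$. Let $\bar J_j$ be the average of $J$ over $\mathcal P_j$. These averages are bounded, because $s_y$ integrates to a difference of values of $s$. Let $\chi_j$ rise linearly from $0$ to $1$ on $\mathcal P_{j-1}$, equal $1$ up to $\mathcal P_j$, fall linearly to $0$ on $\mathcal P_j$, and vanish elsewhere. Outside the beads $m$ has total integral $O(1/L)$, so
\begin{equation}\label{eq:bal}
\frac{\dd}{\dd t}\int m\chi_js=\bar J_j-\bar J_{j-1},\qquad \int m\chi_js=u_j+O(1/L).
\end{equation}
In particular $u_j$ varies by $O(\theta)$ on time intervals of length $\theta$.

\emph{Tubes.} Fix $t\in[\theta,t^*]$ and consider times $t'\in[t-\theta,t]$. Let $\xi$ be the distance from the left end of tube $j$. The functions
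\[
e^{-b_0(L_j-\xi)}\qquad\text{and}\qquad \psi=\exp\Big(\frac{b_0\xi}{2}-\frac{b_0^2(t'-t+\theta)}{4\kappa}\Big)
\]
are supersolutions of (\ref{eq:tube}), regarded as a linear equation. At $t'=t-\theta$ we have $\psi\ge1$. At $t'=t$ we have $\psi=O(\theta)$, because $\xi\le L$ and $\theta/\kappa=L^{3/2}$. Comparing $\pm(s-u_j(t))$ with $C(\theta+e^{-b_0(L_j-\xi)}+\psi)$ gives, at time $t$,
\[
|s-u_j|\le C\big(\theta+e^{-b_0(L_j-\xi)}\big).
\]
Consequently, for $t\ge\theta$,
\begin{equation}\label{eq:flux}
\frac1I=\sum_{j=1}^N\frac{\Lambda_j}{u_j}+O(\theta),\qquad \bar J_j=\frac{I}{u_j}+O(\theta)\quad(0\le j\le N).
\end{equation}

\emph{Neck.} Fix $t\in[2\theta,t^*]$. By (\ref{eq:flux}), $I$ varies by $O(\theta)$ on $[t-\theta,t]$. Let $s^*$ be the steady profile belonging to $(u_0(t),I(t))$. On this time interval $\sigma=s-s^*$ has boundary values $O(\theta)$ and satisfies
\[
m\sigma_{t'}=\sigma_{yy}-b\sigma_y-k\sigma+O(\theta),\qquad k=-IX_0s^*_y\,\frac{s+s^*}{(ss^*)^2}\ge0 .
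\]
Comparison with $C(\theta(1+y)+\psi)$, where now $\xi=y$, gives $\sigma=O(\theta)$ at time $t$. Hence $\bar J_{-1}=\mathcal J(u_0,I)+O(\theta)$.

\emph{Conclusion.} By this estimate, (\ref{eq:bal}) and (\ref{eq:flux}), the vector $(u_0,\dots,u_N)$ solves the integrated extended chain with error $O(\theta)$. That vector field is Lipschitz on $[1/2,3/2]^{N+1}$, so the vector is within $O(\theta)$ of the exact solution. For large $L$ this forces $t^*=t_2$, and it gives the assertions on $\pi s$, $I$ and $s(y_0)$. Finally, in the neck and in each tube the boundary values lie in $[2/3-C\theta,S]$. Comparison with $2/3-C\theta-C\psi$ and $S+C\psi$ gives $3/5\le s\le3S/2$ for $t\ge t_1$. The beads satisfy the same bounds, since $s=u_j+O(1/L)$ there. \qed

\subsection*{Proof of Lemma~\ref{lem:pnp}}

We work on the maximal time interval on which $1/4\le s\le4S$, and we take $\eta_1\le1$. Put $\sigma=s-\bar s$ and $\Sigma(t)=\sup_{t'\le t}\|\sigma(t')\|_\infty$. In both (a) and (b) we have $m\sigma_t=\sigma_{yy}+F_y$ for some $F$, with time-independent boundary values of size at most $\sigma_0$.

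The Dirichlet operator $m^{-1}\partial_y^2$ is self-adjoint in $L^2(m\,\dd y)$. Its semigroup therefore maps $m^{-1}F_y$ to a function with $L^2$ norm at most $Ct^{-1/2}\|F\|$ and $H^1$ norm at most $Ct^{-1}\|F\|$. The inequality $\|u\|_\infty^2\le C\|u\|\|u\|_{H^1}$, the maximum principle and Duhamel's formula then give
\begin{equation}\label{eq:duh}
\|\sigma(t)\|_\infty\le\sigma_0+C\int_0^t(t-t')^{-3/4}\|F(t')\|\,\dd t' .
\end{equation}
We also use the singular Gronwall inequality \cite[Lemma 7.1.1]{Henry}: a bounded nonnegative function with $\Sigma(t)\le a+C\int_0^t(t-t')^{-3/4}\Sigma(t')\dd t'$ for $t\le t_2$ is at most $C'a$, where $C'$ depends only on $C$ and $t_2$.

(a) Here $F=X(I/s-\bar I/\bar s)$ and $|I-\bar I|\le C\|\sigma\|_\infty$, so $\|F\|\le C\Sigma$. Thus $\Sigma\le C\sigma_0$. For small $\eta_1$ the bounds $1/4$ and $4S$ are never reached, and (\ref{eq:apriori}) continues the solution to $t_2$.

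(b) The functions $E-V/Y$ and $E_t$ have mean zero, so testing (\ref{eq:E}) with them eliminates $I$. With Young's inequality we find
\begin{gather*}
\lambda^2\kappa\frac{\dd}{\dd t}\|E\|^2+2\lambda^2\|X^2E_y\|^2+\tfrac14\|E\|^2\le C,\\
\lambda^2\kappa\frac{\dd}{\dd t}\big(\lambda^2\|X^2E_y\|^2\big)\le C(1+\|E\|^2).
\end{gather*}
For small $c_0$ it follows that $\lambda^2\dot{\mathcal E}\le C-c\,\mathcal E$. So the bound $\mathcal E\le M_E$ is preserved if $M_E$ is large. It implies $\|E_y\|\le C/\lambda$ and $\|E\|_\infty\le C\lambda^{-1/2}$, whence
\begin{equation}\label{eq:small}
(\lambda/\delta)^2\|X^4EE_y\|\le C\lambda^{1/2}\delta^{-2}\le C\sqrt\delta .
\end{equation}

Let $\bar E=\bar I/\bar s$. The difference $u=E-\bar E$ has mean zero, and $sE=su+\sigma\bar E+\bar I$. Testing (\ref{eq:E}) with $u$ gives
\[
\lambda^2\kappa\frac{\dd}{\dd t}\|u\|^2+\tfrac14\|u\|^2\le C\big(\Sigma^2+\delta^4+\lambda^2\|\bar E_y\|^2+\lambda^4\|\bar E_t\|^2\big).
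\]
By (\ref{eq:apriori}), $\|\bar E_y\|^2\le C/\lambda$ for $t\ge\lambda$, and $\int_\lambda^{t_2}\|\bar E_t\|^2\dd t\le C/\lambda$. Also $\|u\|\le C$ at all times. Integrating from time $\lambda$ therefore yields
\begin{equation}\label{eq:u}
\|u(t)\|^2\le C\big(e^{-c/\lambda}+\Sigma(t)^2+\delta^4+\lambda\big)\le C\big(\Sigma(t)+\delta^2\big)^2\qquad(t\ge2\lambda).
\end{equation}

By (\ref{eq:s}), $F=Xu-(\lambda/\delta)^2X^4EE_y$. Insert (\ref{eq:small}) and (\ref{eq:u}) into (\ref{eq:duh}), where the times $t'\le2\lambda$ contribute only $O(\lambda^{1/4})$. This gives $\Sigma\le C(\sigma_0+\sqrt\delta)$, so for small $\eta_1$ the bounds on $s$ are never reached. For fixed $\delta$ and $\lambda$ the concentrations solve the linear equations
\begin{equation}\label{eq:lin}
m\,\partial_t\rho_\pm=\partial_y\big(\partial_y\rho_\pm\pm\rho_\pm E/\delta\big),
\end{equation}
with $E$ bounded in $H^1$. Their $H^1$ norms thus stay finite, and the solution exists up to $t_2$. Integrating (\ref{eq:E}) over $y$ gives $YI=\int sE\,\dd y+O(\delta^2)$. Hence $|I-\bar I|\le C(\|u\|+\Sigma+\delta^2)$, which is the stated bound.

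(c) In (b) we have $0\le\rho_\pm\le4S$, and $E$ is uniformly bounded in $H^1$. The energy estimate for (\ref{eq:lin}) gives a uniform $H^1$ bound on $\rho_\pm$ at some time in $(0,t_1/2)$, and hence on $[t_1/2,t_2]$. There the drift term is bounded in $L^2$. Duhamel's formula then bounds $\rho_\pm$ in $H^{3/2}$ on $[t_1,t_2]$, and $H^{3/2}$ embeds compactly in $H^1$. \qed

\end{document}
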